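# How Many Agents Can a Greedy Mechanism Place?

Claude

*Autonomous unpublished manuscript*

*An agency that must give each arrival one of her favorite available objects can still affect how many arrivals it places. We compare online mechanisms with the largest allocation that obeys the same rule in hindsight, allowing arbitrary rankings, with ties, of the acceptable objects. With one arrival per period and no forecast, random prices achieve a $1-1/e$ share of this benchmark in expectation, which is optimal. With simultaneous arrivals and no forecast, the best guarantee is at least $0.594$ but strictly below $1-1/e$. When $N$ agents with independent, known preference distributions arrive over $T$ periods for $m$ kinds of object, one price vector loses at most $\sqrt{mN(1+\ln T)}$ placements in expectation. Requiring Pareto efficiency can lose a third of the placements at any market size.* (JEL C78, D47)

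## 1 Introduction

A caseworker cannot send a child to a worse home, or turn her away, in order to save a better home for someone who may come later. Highsmith (2026) calls this constraint *greedy allocation*. His Sequential Equilibrium Mechanism (SEM) uses a forecast of demand to satisfy it while approaching efficiency in large markets. His application, however, is evaluated by the number of children placed. Efficiency and maximal placement agree there because preferences are dichotomous: all acceptable homes are equally good.

We ask how many agents a greedy mechanism can place once agents rank their acceptable objects. Our benchmark is the largest *greedy* allocation of the realized arrivals. It charges a mechanism for not knowing the future, but not for obeying the constraint. Every greedy mechanism attains half of this benchmark. We know of no better guarantee in earlier work on online matching with general rankings.

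We first show that the benchmark is the size of a maximum matching in the demand graph at the best price vector. No market needs to clear. With independent arrivals of known distribution, this yields a greedy mechanism whose loss per agent vanishes as the market is replicated. Efficient mechanisms cannot do the same. In a market with three objects and no uncertainty, a greedy allocation places everyone, while every efficient greedy allocation places two thirds of the agents.

Our main results dispense with both the forecast and the large market. The *Random Price Mechanism* (RPM) draws a price for each unit once and uses it only to choose among greedy assignments. With one arrival per period, RPM attains $1-1/e$ of the benchmark on every arrival sequence. This is the optimal constant already for dichotomous preferences, so rankings cost nothing in the worst case.

That conclusion fails when agents can arrive together. RPM still guarantees $0.594$, but no greedy mechanism guarantees $1-1/e$, even if only one period has several arrivals. The gap that we prove is numerically tiny, and we do not determine the optimal constant. Its significance is that neither rankings nor simultaneous arrivals alone lower the classical constant, whereas together they do.

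### Literature Contribution

**Online Matching.** Karp, Vazirani and Vazirani (1990) prove that their Ranking algorithm achieves the optimal ratio $1-1/e$ for dichotomous preferences. With single arrivals, RPM is Ranking applied within the agent's best available indifference class. Our proof builds on the gain-sharing argument of Devanur, Jain and Kleinberg (2013) and its price interpretation by Eden, Feldman, Fiat and Segal (2021). The new ingredient is a division of gains that depends on *when* the benchmark assigns each unit. Feng and Niazadeh (2025) show that batching improves the ratio in fractional matching. Theorem 5 shows an opposite effect under rankings.

**Size in House Allocation.** Krysta, Manlove, Rastegari and Zhang (2014) obtain $1-1/e$ of a maximum matching with ties. Their mechanism is offline: it randomizes the order of all agents and reassigns earlier ones. We can do neither.

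**Stable Matching.** Greedy allocations are the weakly stable matchings when every object ranks agents by arrival period. Finding a largest one is NP-hard (Irving, Manlove and Scott 2008). With ties only on the agents' side, Lam and Plaxton (2019) achieve a share $e/(e+1)$ in polynomial time. Hamada, Miyazaki and Yanagisawa (2019) achieve $2/3$ with a strategyproof mechanism. Both see the whole preference profile before assigning anyone.

Section 2 gives the model. Section 3 treats forecasts and efficiency, and Section 4 treats mechanisms without forecasts. Section 5 lets objects arrive over time, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

A market has the following components.

1. **Objects.** There is a set $X$ of $m$ objects. Object $x$ has $s_x\ge1$ identical *units*. A null option $o\notin X$ has unlimited supply.
2. **Agents.** Agent $i$ has a complete, transitive preference $\succeq_i$ over $X\cup\{o\}$. Throughout, no object is tied with $o$. Object $x$ is *acceptable* if $x\succ_i o$.
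3. **Arrivals.** A finite set $I^t$ of agents arrives in each period $t\in[T]=\{1,\dots,T\}$. Agent $i$'s period is $t_i$, and $N$ is the total number of agents.
4. **Allocations.** An allocation $a$ gives each agent an acceptable object or $o$, within supply. The number of agents *placed*, meaning not given $o$, is $|a|$.

An allocation is *Pareto efficient* if no other allocation makes someone better off and nobody worse off. It is *greedy* if, whenever $x\succ_i a(i)$, all units of $x$ go to agents $j$ with $t_j\le t_i$. Our benchmark is
$$\mathrm{OPT}=\max\{|a| : a\text{ is greedy}\}.$$

### 2.1 The Online Matching Problem

An *online mechanism* observes the preferences of $I^t$ in period $t$ and assigns those agents irrevocably. It may randomize, and it is *greedy* if every realized allocation is greedy. A unit is *free* if it has not yet been assigned.

**Definition 1.** A mechanism *guarantees* $\rho$ if $E|a|\ge\rho\cdot\mathrm{OPT}$ for every supply and every arrival sequence fixed in advance.

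With one arrival per period, every greedy mechanism is strategyproof, because a truthful agent receives a best free option. We make no incentive claims for simultaneous arrivals.

### 2.2 A Basic Impossibility Result

A greedy allocation is a maximal matching, so it has at least half the size of any allocation. Against unconstrained allocations, nothing better is possible.

**Example 1.** Objects $x$ and $y$ have one unit each. The first agent has $x\succ y\succ o$. A later agent accepts only $x$. Both can be placed, but the only greedy allocation places one.

Perfect foresight would not avoid this loss, which is why we use $\mathrm{OPT}$ as the benchmark.

## 3 The Large Market Problem

### 3.1 Prices and Plans

Give agents of period $t$ the token budget $b_t=T+1-t$, and consider prices $p\in[T]^X$. Define
$$D_i(p)=\{x\succ_i o:\ p_x\le b_{t_i},\text{ and }p_z\ge b_{t_i}\text{ for every }z\succ_i x\}.$$
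Thus $i$ may be offered an affordable object provided that every better object costs at least her whole budget.

**Definition 2.** A *$p$-plan* is an allocation $\mu$ with $\mu(i)\in D_i(p)\cup\{o\}$ for all $i$.

A plan need not be greedy, since it may leave expensive objects unsold.

**Theorem 1.** *Any $p$-plan $\mu$, revealed period by period, can be converted online into a greedy allocation $a$ with $|a|\ge|\mu|$. Moreover,*
$$\mathrm{OPT}=\max_{p\in[T]^X}\ \max\{|\mu|:\mu\text{ is a }p\text{-plan}\}.$$

The conversion lets agents move up to free objects that they prefer. An agent who leaves her planned object takes one that no later agent can afford, so she does not disturb the rest of the plan.

### 3.2 Placement with a Forecast

A *forecast* specifies the number of arrivals in each period and the distribution of each agent's preference.

**Theorem 2.** *Suppose preferences are independent across agents and follow a known forecast. Then some greedy online mechanism satisfies*
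$$E|a|\ \ge\ E[\mathrm{OPT}]-\sqrt{mN(1+\ln T)}.$$

The mechanism fixes the price vector with the largest fractional plan in the expected market, rounds that plan, and applies Theorem 1. The rounding step is standard (see, for example, Alaei, Hajiaghayi and Liaghat 2012). Finding the prices takes $T^m$ maximum-flow computations.

In an *$n$-replica*, supplies are multiplied by $n$ and $n$ agents arrive per period, with $m$ and $T$ fixed. The loss is then $O(\sqrt n)$.

### 3.3 Efficiency and Placement

Without the greedy constraint, efficiency costs no placements, because a Pareto improvement never leaves a placed agent unplaced. With the constraint, the two goals conflict.

**Theorem 3.**

*(i) With one arrival per period, every greedy, Pareto efficient allocation places at least $\frac23\mathrm{OPT}$ agents.*

*(ii) There is a deterministic market with three objects and three periods such that, in every $n$-replica, $\mathrm{OPT}=3n$ and every greedy, Pareto efficient allocation places $2n$ agents.*

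In the market of part (ii), objects $x,y,z$ have $n$ units each. The $n$ agents of each period rank their acceptable objects as follows.

| Period 1 | Period 2 | Period 3 |
|---|---|---|
| $x\sim y$ | $x\succ z$ | $x\succ y$ |

Giving $x$ to a period-1 agent sends a period-2 agent to $z$ and saves $y$ for a period-3 agent. The first and third of these agents could then swap, which is a Pareto improvement. After the swap, however, the second would have been passed over for a later arrival.

## 4 The Online Matching Problem

We now drop the forecast and allow arbitrary supplies.

### 4.1 The Random Price Mechanism

*Algorithm: Random Price Mechanism*

1. Give each unit $x$ an independent price $q_x$, uniform on $(0,1)$. Prices never change.
2. In period $t$, let $u_i(x)$ be the number of acceptable objects that $i\in I^t$ ranks weakly below $x$. Let $K=1+\sum_{i\in I^t}\max_x u_i(x)$. Give each acceptable agent–unit pair the weight $w_i(x)=K+u_i(x)-q_x$.
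3. Assign a maximum-weight matching between $I^t$ and the free units, using a fixed rule to choose among maximizers.

Placing an unplaced agent, or moving an agent to a strictly better free unit, raises the weight. Hence RPM is greedy. An agent who arrives alone receives the cheapest of her favorite free units.

**Theorem 4.**

*(i) With one arrival per period, RPM guarantees $1-1/e$.*

*(ii) With any numbers of arrivals per period, RPM guarantees $(10-2\sqrt3)/11>0.594$.*

The classical analysis splits each placement into the unit's revenue and the agent's surplus. It relies on the fact that an agent passes over her benchmark unit only for a cheaper one. Here she may pass it over for a better and very expensive one.

But the benchmark is greedy too, so it has already assigned that better unit. With single arrivals, the analysis then needs no revenue from that unit and can credit the whole placement to the agent. With simultaneous arrivals, the benchmark may assign the better unit in the same period, and the credit must be shared. The next theorem shows that some loss is unavoidable.

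**Theorem 5.**

*(i) (Karp, Vazirani and Vazirani 1990.) With one arrival per period, no greedy mechanism guarantees more than $1-1/e$.*

*(ii) With simultaneous arrivals, no greedy mechanism guarantees more than $1-1/e-3\cdot10^{-6}$. This holds even if only one period has several arrivals and each agent has at most two acceptable indifference classes.*

In the construction for (ii), a group of agents arrives together, and each has an abundant second choice. The benchmark exhausts exactly the objects that nobody will want later, which entitles it to send some agents to that second choice. A mechanism does not know which objects these are, and exhausting objects on a guess costs more than it gains.

### 4.2 Comparison to Existing Mechanisms

**Serial Dictatorship with Random Tie-Breaking (SD-RTB).** Highsmith (2026) models current practice by giving each arrival a random favorite object. Karp, Vazirani and Vazirani (1990) show that such independent choices guarantee only $1/2$. With single arrivals, RPM differs by reusing one lottery over units, and this raises the guarantee to the optimum.

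**SEM.** Consider the market of Theorem 3(ii), under the assumptions that make SEM greedy and its equilibria ordinally efficient. Our proof covers fractional allocations, so SEM gives $y$ to every period-1 agent and places $2n$ agents. By symmetry, SD-RTB and RPM give $x$ to half of the period-1 agents in expectation and place $5n/2$. Beyond dichotomous preferences, SEM can therefore place fewer agents than the procedure it is meant to replace, even with a perfect forecast.

## 5 Extensions

Suppose that units also arrive over time, on a schedule fixed in advance but unknown to the mechanism. Agents can receive only units that have appeared, and greediness refers only to those units.

**Corollary 1.** *Both guarantees of Theorem 4 hold in this model, under the same conditions on agent arrivals.*

To see this, treat each unit as a separate object that is unacceptable to agents who arrive before it. RPM uses no information about a unit until it appears, so Theorem 4 applies.

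## 6 Conclusion

Under greedy allocation with rankings, placement and efficiency are different objectives. Fixed prices nearly maximize placement in large markets with independent, forecastable arrivals. Random prices give the optimal guarantee without a forecast when agents arrive one at a time. The optimal guarantee for simultaneous arrivals remains open between the bounds of Theorems 4 and 5.

## A Proof Appendix

When convenient, we label the units and view allocations as matchings between agents and units.

### Proof of Theorem 1

**Claim 1: Plans can be converted online.** Let $\mu$ use the units of each object in label order. In period $t$, first give each arrival her planned unit, if she has one and it is free. Call these agents *served*. Then, while some agent of $I^t$ strictly prefers a free unit to her current holding, move her there and release any unit she held. This process terminates. At termination nobody in $I^t$ prefers a free unit, so the resulting allocation $a$ is greedy.

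Call a planned unit *preempted* if $a$ assigns it in an earlier period than $\mu$ does. Each pair of $\mu$ has either a served agent or a preempted unit.

A served agent of period $t$ ends with her planned unit or a strictly better object $z$. In the latter case $p_z\ge b_t$, so $\mu$ does not assign $z$ after period $t$. In neither case does she hold a preempted unit. The served agents and the holders of preempted units are therefore disjoint sets of placed agents, and $|a|\ge|\mu|$.

**Claim 2: Every greedy allocation is a plan.** Given a greedy $a$, set $p_x=b_t$ if $a$ exhausts $x$ in period $t$. Set $p_x=b_T$ if it never exhausts $x$. Every placed agent can afford her object. Any object that $i$ prefers to hers is exhausted by period $t_i$, so it costs at least $b_{t_i}$. Thus $a$ is a $p$-plan. The two claims give the formula. ∎

### Proof of Theorem 2

Let $f_i(\theta)$ be the probability that agent $i$ has preference $\theta$, and let $D_{i\theta}(p)$ be her demand in that event. Let $V(p)$ be the maximum of $\sum_{i,\theta,x}y_{i\theta x}$ over $y\ge0$ subject to
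$$\sum_x y_{i\theta x}\le f_i(\theta),\qquad \sum_{i,\theta}y_{i\theta x}\le s_x,\qquad y_{i\theta x}=0\text{ if }x\notin D_{i\theta}(p).$$
Put $V=\max_pV(p)$, so that $V\le N$.

**Claim 1: Some greedy mechanism has $E|a|\ge V-\frac12\sqrt{mN}$.** Fix $p$ and $y$ attaining $V$. When $i$ arrives with preference $\theta$, independently propose $x$ with probability $y_{i\theta x}/f_i(\theta)$, and propose nothing with the remaining probability. Keeping the first $s_x$ proposals for each $x$ gives a $p$-plan $\mu$. Convert it by Theorem 1.

The number $Z_x$ of proposals for $x$ is a sum of independent indicators, with $EZ_x\le s_x$. Hence
$$E(Z_x-s_x)^+\le\tfrac12E|Z_x-EZ_x|\le\tfrac12\sqrt{EZ_x}.$$
Since $\sum_xEZ_x=V$, Cauchy–Schwarz gives $E|\mu|\ge V-\frac12\sqrt{mV}$.

**Claim 2: $E[\mathrm{OPT}]\le V+\sqrt{mN\ln T/2}$.** By max-flow min-cut, each $p$ has a deterministic set $Y_p\subseteq X$ such that
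$$C_p=\sum_{x\in Y_p}s_x+\#\{i:D_i(p)\not\subseteq Y_p\}$$
has expectation $V(p)$. Every $p$-plan has size at most $C_p$, so $\mathrm{OPT}\le\max_pC_p$ by Theorem 1.

Hoeffding's lemma gives $Ee^{\lambda(C_p-V)}\le e^{\lambda^2N/8}$ for $\lambda>0$. Summing over the $T^m$ price vectors and applying Jensen's inequality,
$$E\max_pC_p\le V+\frac{m\ln T}{\lambda}+\frac{\lambda N}{8}.$$
Taking the infimum over $\lambda$ proves the claim.

The theorem follows because $\frac12+\sqrt{(\ln T)/2}\le\sqrt{1+\ln T}$. ∎

### Proof of Theorem 3

**Part (i).** We use the short-path argument familiar from stable matching, as in Hamada, Miyazaki and Yanagisawa (2019, Lemma 3.4). Let $a$ be greedy and efficient, and let $a^*$ attain $\mathrm{OPT}$. A component of their union with more $a^*$-edges than $a$-edges is a path with $k+1$ of the former and $k$ of the latter. It suffices to exclude $k=0$ and $k=1$.

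The case $k=0$ contradicts the greediness of $a$. If $k=1$, there are agents $i,j$ and units $x,y$ with $a(j)=o$, $a^*(j)=a(i)=x$ and $a^*(i)=y$, where $a$ leaves $y$ free. Greediness of $a$ and single arrivals give $t_i<t_j$. Greediness of $a^*$ then gives $y\succeq_i x$. Moving $i$ to $y$ and giving $x$ to $j$ is a Pareto improvement on $a$, a contradiction.

**Part (ii).** Take a greedy allocation of the market in Section 3.3, and let $k$ be the amount of $x$ assigned in period 1. Greediness determines the rest. Period 1 takes $n-k$ of $y$. Period 2 takes $n-k$ of $x$ and $k$ of $z$. Period 3 takes $k$ of $y$.

The size is $2n+k$, and $k=n$ is feasible. If $k>0$, swapping period 1's holdings of $x$ with period 3's holdings of $y$ is a Pareto improvement. Efficiency therefore forces $k=0$. The same argument applies to fractional allocations, with $k$ real and improvement in the sense of stochastic dominance. ∎

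### Proof of Theorem 4

For fixed weights, let $W(A,R)$ be the maximum weight of a matching between agents $A$ and units $R$. We use the theorem of Shapley (1962):

- **(S1)** For $x\in R$, the difference $W(A,R)-W(A,R-x)$ weakly decreases as $R$ grows.
- **(S2)** For $i\in A$, the difference $W(A,R)-W(A-i,R)$ weakly increases as $R$ grows.

Call prices *generic* if no two distinct sets of units have price sums that differ by an integer. This holds with probability one. At generic prices, all maximum-weight matchings in a period use the same units.

**Lemma A.1.** *Let unit $y$ be acceptable to $i\in I^t$, and let generic prices $q,q'$ differ only at $y$. Suppose that under $q$, unit $y$ is free at the end of period $t$. Then under $q'$:*

1. *Agent $i$ receives a unit $x$ such that either $x\succ_i y$, or $x\sim_i y$ and $q'_x\le q_y$.*
2. *No matching of $I^t-i$ to acceptable units free at the start of period $t$ has the same size as RPM's matching in that period.*

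**Proof.** Let $R_s$ be the set of free units at the start of period $s$ under $q$. Primes denote the corresponding quantities under $q'$.

We show by induction that $R_s-y\subseteq R'_s$ for $s\le t$. This is clear for $s=1$. Let $s<t$ and $x\in R_{s+1}-y$. The period-$s$ matching under $q$ uses neither $x$ nor $y$, so
$$W(I^s,R_s-y)=W(I^s,R_s-y-x).$$
The two runs have the same weights on $R_s-y$. By (S1), $W'(I^s,R'_s)=W'(I^s,R'_s-x)$. Some maximizer under $q'$ thus avoids $x$, and by genericity all do. Hence $x\in R'_{s+1}$.

In period $t$, unit $y$ is unused under $q$, so
$$W(I^t,R_t-y)=W(I^t,R_t)\ge w_i(y)+W(I^t-i,R_t-y).$$
By (S2),
$$\Delta:=W'(I^t,R'_t)-W'(I^t-i,R'_t)\ge w_i(y)>K.$$
Thus $i$ receives some unit $x$ under $q'$. Deleting her pair shows that $\Delta\le w'_i(x)$, so $u_i(x)-q'_x\ge u_i(y)-q_y$. Since $u_i$ is integer-valued and prices lie in $(0,1)$, statement 1 follows.

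Two matchings of the same size differ in weight by less than $K$. Since $\Delta>K$, statement 2 follows. ∎

**Sharing the gains.** Fix a greedy $a^*$ attaining $\mathrm{OPT}$, independently of the prices. Let $d(x)$ be the period in which $a^*$ assigns unit $x$, with $d(x)=\infty$ if it never does. Greediness says that
$$x\succ_i a^*(i)\ \Longrightarrow\ d(x)\le t_i.\tag{1}$$

Call RPM's placement of agent $k$ at unit $x$ *early*, *on time* or *late* according as $t_k<d(x)$, $t_k=d(x)$ or $t_k>d(x)$. If it is on time, the *successor* of $k$ is the agent who holds $x$ in $a^*$. That agent arrives in the same period and may be $k$ herself. An agent is *blocked* if following successors from her, zero or more times, reaches an agent whom RPM leaves unplaced.

Fix a continuous nondecreasing $g:[0,1]\to[0,1]$. For each placement $(k,x)$, set
$$\beta_x=\begin{cases}g(q_x)&\text{if it is early},\\ g(0)&\text{if it is on time and }k\text{ is not blocked},\\ 1&\text{if it is on time and }k\text{ is blocked},\\ 0&\text{if it is late},\end{cases}\qquad \alpha_k=1-\beta_x.$$
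Unplaced agents and unassigned units get zero. The shares are nonnegative and sum to $|a|$. It therefore suffices to bound $E[\alpha_i+\beta_y]$ from below for each pair $(i,y)$ of $a^*$.

Fix such a pair and condition on all prices except $q_y$. Ignoring null sets, we consider only generic prices. Let $B$ be the set of values of $q_y$ at which $y$ is free at the end of period $t_i$. Put $\theta=\inf B$, with $\theta=1$ if $B$ is empty. Whenever $q_y<\theta$, unit $y$ is assigned early or on time.

**Claim 1: If $B\ne\emptyset$, then $\alpha_i\ge1-g(\theta)$ at every $q_y$.** Take $b\in B$, and apply Lemma A.1 to the run at price $b$ and the actual run. In the actual run, $i$ receives some unit $x$.

Suppose $i$ were blocked. Passing each unit along her chain of successors would give a matching of the same size without $i$. This contradicts statement 2, so $i$ is not blocked.

If her placement is late or on time, then $\alpha_i\ge1-g(0)$. If it is early, (1) rules out $x\succ_i y$, so statement 1 gives $q_x\le b$. In every case $\alpha_i\ge1-g(b)$. Let $b$ approach $\theta$.

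**Claim 2: Part (i) holds.** Take $g(v)=e^{v-1}$. Since $g(1)=1$, the bound $\alpha_i\ge1-g(\theta)$ also holds when $B$ is empty.

Suppose $q_y<\theta$. If $y$ is assigned early, then $\beta_y=g(q_y)$. If it is assigned on time, it goes to $i$, the only arrival of that period, and $\alpha_i+\beta_y=1$. In both cases $\alpha_i+\beta_y\ge1-g(\theta)+g(q_y)$. Therefore
$$E[\alpha_i+\beta_y]\ge1-g(\theta)+\int_0^\theta g(v)\,dv=1-\frac1e.$$

**Claim 3: Part (ii) holds.** Let $\gamma=(1+2\sqrt3)/11$, the positive root of $11\gamma^2-2\gamma-1=0$. Take
$$g(v)=\min\Big\{\gamma(1+v),\ \frac{1+\gamma}2\Big\}.$$

If $B\ne\emptyset$, then $\beta_y\ge\gamma$ whenever $q_y<\theta$. By Claim 1,
$$E[\alpha_i+\beta_y]\ge1-g(\theta)+\gamma\theta\ge1-\gamma.$$

If $B=\emptyset$, then $y$ is always assigned early or on time. We show that $\alpha_i+\beta_y\ge g(q_y)$. This is immediate if $y$ is assigned early, or on time to a blocked agent. Otherwise $i$ is the successor of an agent who is not blocked. Then $i$ is placed and not blocked, so $\alpha_i\ge1-g(1)$. Hence
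$$\alpha_i+\beta_y\ge\frac{1-\gamma}2+\gamma=\frac{1+\gamma}2\ge g(q_y).$$
Integrating,
$$E[\alpha_i+\beta_y]\ge\int_0^1g(v)\,dv=\frac{1+\gamma}2-\frac{(1-\gamma)^2}{8\gamma}=1-\gamma.$$
Finally, $1-\gamma=(10-2\sqrt3)/11$. ∎

### Proof of Theorem 5

We construct random arrival sequences on which some greedy allocation always places everyone. A bound on a mechanism's average performance then holds for at least one fixed sequence.

The building block is the instance of Karp, Vazirani and Vazirani (1990). A *group* is a set of objects with one unit each, all initially *live*. In a *round*, one agent arrives alone. She is indifferent among the group's live objects and accepts nothing else. After her assignment, a uniformly random live object is *retired*, whether or not it is free. The group's *room* is the fraction of its live objects that are free.

A placement in a round with $k$ live objects lowers the room by $1/k$. For $k\ge2$, the retirement leaves the conditional expectation of the room unchanged.

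**Lemma A.2.** *Starting from $L$ live objects and room $\rho$, the remaining $L$ rounds yield at most $L(1-e^{-\rho})+1$ placements in expectation.*

**Proof.** Index rounds by their number of live objects, and let $J$ be the set of rounds with a placement. The room just before the last retirement is nonnegative, so $E\sum_{k\in J}1/k\le\rho$. Also,
$$\sum_{k\in J}\frac1k\ \ge\ \sum_{k=L-|J|+1}^{L}\frac1k\ \ge\ \ln\frac{L+1}{L+1-|J|}.$$
The last expression is convex in $|J|$. Jensen's inequality gives $E|J|\le(L+1)(1-e^{-\rho})$. ∎

Giving each agent the object retired after her round is greedy and places everyone. Taking $\rho=1$ and $L\to\infty$ recovers part (i).

**The market for part (ii).** Fix positive integers $h$ and $L$, and set
$$R=27h+26,\qquad G=\binom R{h+1},\qquad \eta=\frac1{26},\qquad \varepsilon=\frac{h+1}R.$$
Then $\binom Rh=\eta G$. For each $(h+1)$-subset $P$ of $[R]$, create a group of $2L$ objects. Add a *reserve* object with more units than there are agents. Arrivals come in three stages.

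1. Each group runs $L$ rounds, leaving $L$ live objects.
2. In a single period, $L$ agents arrive for each $h$-subset $H$ of $[R]$. They are indifferent among the live objects of all groups $P\supset H$, rank the reserve next, and accept nothing else.
3. An element $\ell\in[R]$ is drawn uniformly and independently. Each group with $\ell\notin P$ runs its remaining $L$ rounds.

A large tie followed by a fallback also appears in the integrality-gap example of Iwama, Miyazaki and Yanagisawa (2014).

We count agents in multiples of $LG$. The stages contain $1$, $\eta$ and $1-\varepsilon$ agents, respectively.

**Claim 1: A greedy allocation places everyone.** In stages 1 and 3, give each agent the object retired after her round. In stage 2, if $\ell\notin H$, give the agents of $H$ the live objects of group $H\cup\{\ell\}$. This exhausts the live objects of exactly the groups containing $\ell$. If $\ell\in H$, all top choices of these agents are thus exhausted in their own period, and we give them the reserve.

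**Claim 2: Every greedy mechanism leaves at least $(1-\varepsilon)\lambda-O(1/L)$ agents unplaced in expectation, where $\lambda=2e^{\eta-1}$.**

For $L<k\le2L$, let $\pi_k$ be the probability of a placement in round $k$, averaged over groups. Stage 1 places $\sum_k\pi_k/L$ agents in expectation. The average room $\sigma$ after stage 1 satisfies $E\sigma=1-\sum_k\pi_k/k$.

Let $\rho_P$ be the room of group $P$ after stage 2, and let $\delta$ be the fraction of groups with $\rho_P=0$. By greediness, an agent of $H$ receives a live object unless $\rho_P=0$ for all $P\supset H$. The inclusion graph between $h$-subsets and $(h+1)$-subsets is biregular, so at most a fraction $\delta$ of the sets $H$ have this property. Thus
$$\frac1G\sum_P\rho_P\le\sigma-\eta(1-\delta).\tag{2}$$

Put $r=1-\ln2$, so that $\lambda=e^{-(r-\eta)}$. The tangent to $1-e^{-\rho}$ at $r-\eta$ is $c+\lambda\rho$, where $c=1-\lambda-\lambda(r-\eta)$. Since $\lambda<0.7647$ and $1+r<1.3069$,
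$$c-\lambda\eta=1-\lambda(1+r)>0.$$
Concavity for $\rho>0$ and this inequality for $\rho=0$ give
$$1-e^{-\rho}\le c+\lambda\rho-\lambda\eta\,\mathbf 1\{\rho=0\}.$$
Average over groups and apply (2). The terms in $\delta$ cancel, leaving
$$\frac1G\sum_P(1-e^{-\rho_P})\le c+\lambda(\sigma-\eta)=1-\lambda+\lambda(\sigma-r).$$

Each group takes part in stage 3 with probability $1-\varepsilon$, independently of the first two stages. By Lemma A.2, expected placements over all stages are at most
$$\sum_k\frac{\pi_k}L+\eta+(1-\varepsilon)\Big[1-\lambda+\lambda\Big(\ln2-\sum_k\frac{\pi_k}k\Big)\Big]+\frac1L.$$
This increases in each $\pi_k$, because $k>L$ and $\lambda<1$. Set every $\pi_k=1$ and use $\sum_{k=L+1}^{2L}1/k=\ln2-O(1/L)$. The bound becomes $1+\eta+(1-\varepsilon)(1-\lambda)+O(1/L)$, which proves the claim.

**Claim 3: The unplaced share exceeds $1/e+3\cdot10^{-6}$ for large $h$ and $L$.** As $h,L\to\infty$, we have $1-\varepsilon\to1/(1+\eta)$. The lower bound on the unplaced share therefore tends to
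$$\frac{\lambda}{(1+\eta)^2+1}=\frac1e\cdot\frac{e^\eta}{1+\eta+\eta^2/2}\ \ge\ \frac1e\Big(1+\frac{\eta^3/6}{1+\eta+\eta^2/2}\Big)>\frac1e+3\cdot10^{-6}.$$
Together with Claim 1, this proves part (ii). ∎
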